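# Baseline-improved Economic Model Predictive Control: An Asymptotically Exact Trade-off between Baseline Excess and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic Model Predictive Control (EMPC) can be designed so that its cumulative cost exceeds that of an online reference by at most a constant (Ghosh et al., 2025). The constant can be large, and the guarantee does not ensure that a poor reference is improved. We consider constrained nonlinear time-varying systems with exact $N$-step forecasts, and assume that some causal fallback controller has excess at most $D$ from every state and starting time. For $T>N$ steps and any reference with the same initial state, we construct a randomized EMPC whose expected cost is within $\delta$ of the reference and within $R$ of the clairvoyant optimum whenever

$$\mathbb E\min\{D\Gamma_n+\delta,\,R\}\ge nD .$$

Here $n=\lceil T/N\rceil-1$, and $\Gamma_n$ is Gamma distributed with shape $n$. Thus every $\delta\in(0,D]$ is attainable with $R=O(D(T/N+\ln(D/\delta)))$. Over this class of systems, the condition is also necessary as $N\to\infty$ with $T=(n+1)N$. For convex systems, including microgrid dispatch with demand charges, the scheme can be made deterministic. In general it cannot. A variant keeps the excess below $\delta$ under arbitrary forecast errors, provided current data are measured and the fallback uses no forecasts.

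## 1 Introduction

EMPC optimizes operating cost directly, which makes it a natural tool for microgrid (MG) dispatch. MG forecasts cover a day or two, while bills cover a month. Operators therefore want a guarantee against a dispatch rule they already trust.

Ghosh et al. [1] provide one. With suitable terminal ingredients, their EMPC has an asymptotic average cost no larger than that of an arbitrary reference revealed online. Its cumulative excess is bounded by a constant.

Two questions remain. First, can the operator choose this constant? For MG dispatch, the bound in [1] exceeds the largest possible demand charge. Second, can improvement on a poor reference be certified? A controller that copies the reference already has zero excess, so the two questions must be answered together.

Earlier EMPC guarantees compare with a steady state or periodic orbit [2], or with a trajectory fixed in advance [3]. More recently, Msaad and McAllister [4] proved no-worse performance relative to a policy that can be simulated from predicted states. An online reference cannot be queried in this way, and their bounds do not involve the optimum. Near-optimality is known under turnpike conditions [5], under perturbation bounds [6], and for block-wise planning with switching costs [7]. Those results give no additive guarantee of prescribed size against an online baseline.

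In online learning, constant regret to one expert is compatible with regret of order $\sqrt{T\log T}$ to another [8, 9]. Daniely and Mansour [10] extend this to switching costs, and theirs is the closest result to ours; see also [11]. Xu [12] obtains regret of order $\sqrt T$ against finite classes of simulable policies, and Rutten et al. [13] study multiplicative guarantees relative to advice. Combining a baseline and a planner through [10] requires bounded stage costs and adds a term of order $\sqrt{T\log T}$.

The present work uses forecasts to measure the reference's suboptimality as it occurs. The resulting bound depends on $T$ only through $T/N$, needs no bound on stage costs, and is asymptotically exact. Our hypothesis is the finite-time conclusion of [1], required uniformly over starting times and states.

Several ingredients are borrowed. Block-wise planning and averaging appear in [7], and random thresholds in ski rental [14]. Potentials defined by option values or random play appear in [15, 16], and exact regret frontiers for experts in [17]. The multiplicative update in Section 6 is in the spirit of [8, 18].

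## 2 Contributions

Under the regularity and fallback assumptions of Section 4, we prove the following.

1. With exact forecasts and a common initial state, the constant of [1] can be replaced by any $\delta>0$, in expectation. The same controller has an explicit regret bound against the clairvoyant optimum (Theorem 1). On an infinite window, the asymptotic guarantee of [1] holds almost surely, together with an average optimality gap of at most $D/N$ (Corollary 2).

2. Over the class of systems considered, the trade-off is exact as $N\to\infty$ with $T/N$ a fixed integer. Its order is optimal whenever $0\le\ln(D/\delta)\le T-N$ (Theorem 2).

3. Randomization can be removed for convex systems, but not in general (Propositions 1 and 2).

4. If current data are measured and the fallback uses no forecasts, the excess bound survives arbitrary forecast errors (Theorem 3). This covers the MG model of [1] with arbitrary bounded nonnegative prices, including cases where no causal terminal ingredients exist (Propositions 3 and 4).

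Section 3 fixes notation, and Section 4 gives the scheme and its guarantee. Sections 5 and 6 treat sharpness and forecast errors. Section 7 covers MG dispatch, and Section 8 concludes.

## 3 Notations

We write $z_+=\max\{z,0\}$ and $\operatorname{osc}h=\sup h-\inf h$. The indicator of an event is $\mathbf 1\{\cdot\}$. The variable $\Gamma_m$ is a sum of $m$ independent exponential variables of mean one, with $\Gamma_0=0$. In the proofs of Sections 4 and 6, costs are scaled so that $D=1$.

## 4 Problem formulation

### 4.1 System description

Consider

$$x(t+1)=f(x(t),u(t),t),\qquad x(t)\in\mathcal X(t),\quad u(t)\in\mathcal U(t), \tag{1}$$

with stage cost $l(x,u,t)$. Trajectories satisfying (1) are *admissible*. The *stage data* are $w(t)=(f(\cdot,\cdot,t),l(\cdot,\cdot,t),\mathcal U(t))$. A *system* consists of the sets $\mathcal X(t)$, an initial state $x_0$, and a family of possible data sequences, called *scenarios*.

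A *reference* $(x^r,u^r)$ is any admissible trajectory from $x_0$. A *controller* with horizon $N$ chooses an admissible $u(t)$ using $w(0),\dots,w(t+N-1)$, the reference up to $(x^r(t),u^r(t))$, and possibly a random seed. The scenario and reference are arbitrary but do not depend on the seed. Expected costs are taken over the seed.

Let $J_t$, $J_t^r$ and $J_t^*$ be the costs over steps $0,\dots,t-1$ of the controller, the reference, and the best admissible trajectory from $x_0$. The *excess* is $G_t=J_t-J_t^r$, and the *regret* is $J_t-J_t^*$.

**Assumption 1 (Regularity).** In each scenario, $f$ and $l$ are continuous in $(x,u)$, $\mathcal X(t)$ is closed, and $\mathcal U(t)$ is compact. From every $x\in\mathcal X(t)$, some $u\in\mathcal U(t)$ leads into $\mathcal X(t+1)$.

**Assumption 2 (Fallback controller).** There are $D>0$ and a deterministic controller with the following property. In any scenario, start it at any time $s$ from any state in $\mathcal X(s)$. Supply as its reference any admissible trajectory $(y,v)$ starting at time $s$. Then its trajectory is admissible, and

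$$\sum_{k=s}^{t-1}\big[l(x(k),u(k),k)-l(y(k),v(k),k)\big]\le D\qquad\text{for all }t\ge s .$$

**Remark 1 (Relation to terminal ingredients).** In [1], the terminal cost $V_f$ is uniformly bounded below. Moreover, each $x\in\mathcal X_f(t)$ admits an input $u$ that leads into $\mathcal X_f(t+1)$ and satisfies

$$V_f(f(x,u,t),t+1)-V_f(x,t)\le -l(x,u,t)+l(x^r(t-N),u^r(t-N),t-N). \tag{2}$$

The excess is then bounded by the initial EMPC value minus a lower bound on that value function. If this bound applies, and is at most $D$, for all scenarios, references, starting times and states, then the controller of [1] is a fallback. The theorem of [1] does not itself require this uniformity. On the other hand, a fallback can exist where causal terminal ingredients do not (Proposition 4).

**Lemma 1 (Consequences of the fallback).** *Let Assumptions 1 and 2 hold. Let $V(x,t)$ be the optimal cost from $x\in\mathcal X(t)$ to a fixed end time $t'\ge t$.*

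*(a) $\operatorname{osc}V(\cdot,t)\le D$.*

*(b) If the fallback is started at $s$ and applied at steps $s,\dots,t-1$, then both $G_t$ and $G_t+V(x(t),t)-V(x^r(t),t)$ are at most $G_s+D$.*

*Proof.* Minimizers exist by Assumption 1. The bound on $G_t$ is Assumption 2.

For the other bound in (b), replace the reference from time $t$ onward by a minimizer for $V(x^r(t),t)$, extended admissibly. By causality, the fallback's inputs before $t$ do not change. Its cost from $t$ to $t'$ is at least $V(x(t),t)$. Now apply Assumption 2 at time $t'$.

Taking $s=t$ and two arbitrary states proves (a). ∎

### 4.2 Switching economic MPC

Fix $T>N$ and $n=\lceil T/N\rceil-1$. Put $t_k=kN$ for $0\le k\le n$, and $t_{n+1}=T$. Block $k$ consists of the steps $t_k\le t<t_{k+1}$.

Let $V_k(x,t)$ be the optimal cost from $(x,t)$ to $t_{k+1}$ subject to (1), so that $V_k(\cdot,t_{k+1})=0$. Set $m_0=V_0(x_0,0)$ and $m_k=\inf_xV_k(x,t_k)$ for $k\ge1$. These quantities are available when the block starts.

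For any admissible trajectory from $x_0$, define its *accumulated gap*

$$Z_k(t)=J_t+V_k(x(t),t)-\sum_{j=0}^km_j,\qquad t_k\le t\le t_{k+1}.$$

We have $Z_0(0)=0$. By dynamic programming, $Z_k$ is nondecreasing, and it is constant over steps that are optimal for $V_k$. By Lemma 1(a),

$$Z_k(t_k)-Z_{k-1}(t_k)=V_k(x(t_k),t_k)-m_k\in[0,D]. \tag{3}$$

Hence $Z_k\ge0$ along every admissible trajectory from $x_0$.

Write $Z_k^r$ for the accumulated gap of the reference and $a_k$ for its jump (3). For $t$ in block $k$, put $r(t)=Z_k^r(t+1)-Z_k^r(t)\ge0$.

The controller has two modes.

- **Economic mode,** $\chi(t)=1$. Apply the first input of a minimizer for $V_k(x(t),t)$, with fixed tie-breaking.
- **Follow mode,** $\chi(t)=0$. If the economic mode has never been used, copy $u^r(t)$. Otherwise apply the fallback started at the beginning of the current run of follow steps.

Both modes preserve admissibility. Given $K\in\mathbb R$, draw one uniform variable $\xi\in(0,1)$ and set $\chi(t)=\mathbf 1\{\xi\le p(t)\}$, where

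$$p(t)=\mathbb P\big(\Gamma_{n-k}>K-Z_k^r(t+1)/D\big)\ \text{ in block }k<n,\qquad p(t)=1\ \text{ in block }n. \tag{4}$$

The number $p(t)$ is known at time $t$ and does not depend on $\xi$. It is nondecreasing within each block.

**Theorem 1 (Joint baseline and optimality guarantee).** *Let Assumptions 1 and 2 hold, and let $\delta,R$ satisfy*

$$\mathbb E\min\{D\Gamma_n+\delta,\,R\}\ge nD. \tag{5}$$

*With $K=(R-\delta)/D$, the controller above satisfies, for every scenario and reference,*

$$\mathbb EJ_T\le\min\{J_T^r+\delta,\ J_T^*+R\}. \tag{6}$$

*Moreover, $\mathbb EJ_t\le J_t^r+\delta$ for all $t\le nN$.*

The proof rests on a pathwise estimate. With $D=1$, define for $t_k\le t\le t_{k+1}$

$$Y_k(t)=Z_k(t)-Z_k^r(t)=G_t+V_k(x(t),t)-V_k(x^r(t),t),$$

$$\Lambda_k(t)=\sum_{j=1}^k\chi(t_j-1)\big(1-a_j\chi(t_j)\big)-\sum_{s<t}\chi(s)r(s).$$

**Lemma 2 (Pathwise cost accounting).** *Suppose $\chi$ changes from $1$ to $0$ only at the start of a block. Then, for $t_k<t\le t_{k+1}$,*

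$$Y_k(t)\le\Lambda_k(t),\qquad G_t\le\Lambda_k(t)+\chi(t-1).$$

*Proof.* We use induction on $t$.

Suppose $\chi(t-1)=0$. We show that

$$\max\{G_t,Y_k(t)\}\le\Lambda_k(t)\quad\text{for every }k\text{ with }t_k\le t\le t_{k+1}. \tag{7}$$

Let the current run of follow steps begin at $s<t$. If $s=0$, all three quantities vanish. Otherwise $s=t_j$ for some $j\ge1$, and the induction hypothesis gives

$$\Lambda_k(t)=\Lambda_{j-1}(s)+1\ge Y_{j-1}(s)+1=G_s+1 .$$

Lemma 1(b) now yields (7).

Suppose instead that $\chi(t-1)=1$, with $t-1$ in block $k$. Both $Y_k$ and $\Lambda_k$ decrease by $r(t-1)$ in this step, so it suffices to check $Y_k(t-1)\le\Lambda_k(t-1)$. This is trivial if $t-1=0$, and it is the induction hypothesis if $t-1>t_k$. If $t-1=t_k>0$ and $\chi(t_k-1)=0$, it is (7). In the remaining case, (3) gives

$$Y_k(t_k)\le Y_{k-1}(t_k)+1-a_k\le\Lambda_{k-1}(t_k)+1-a_k=\Lambda_k(t_k).$$

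Finally, $G_t\le Y_k(t)+1$ by Lemma 1(a). ∎

*Proof of Theorem 1.* Define the nonnegative convex functions

$$\varphi_m(b)=\mathbb E(b+\Gamma_m-K)_+ .$$

Condition (5) is equivalent to $\varphi_n(0)\le\delta$. For $m\ge1$ we have $\varphi_m(b)=\int_b^\infty\varphi_{m-1}(y)e^{b-y}\,dy$. Differentiation and Jensen's inequality give

$$\varphi_m'=\varphi_m-\varphi_{m-1},\qquad \varphi_m(b)\ge\varphi_{m-1}(b+1). \tag{8}$$

Also, $p(t)=\varphi_{n-k}'(Z_k^r(t+1))$ in block $k<n$. We claim that

$$\mathbb E\Lambda_k(t)\le\delta-\varphi_{n-k}(Z_k^r(t)),\qquad k<n,\quad t_k\le t\le t_{k+1}. \tag{9}$$

This holds at $t=0$.

*Within a block.* In step $t$, the left side decreases by $p(t)r(t)$. By convexity,

$$p(t)r(t)\ge\varphi_{n-k}(Z_k^r(t+1))-\varphi_{n-k}(Z_k^r(t)),$$

so (9) is preserved.

*Across a boundary.* Let $1\le k<n$. Put $m=n-k$, $b=Z^r_{k-1}(t_k)$, $a=a_k\in[0,1]$ and $q=p(t_k-1)=\varphi'_{m+1}(b)$. The left side increases by $q-a\min\{q,p(t_k)\}$.

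By (8), $q\ge\varphi_m(b+1)-\varphi_m(b)$. We also have $p(t_k)\ge\varphi_m'(b+a)$. Convexity therefore gives

$$a\min\{q,p(t_k)\}\ge\varphi_m(b+a)-\varphi_m(b).$$

Since $q=\varphi_{m+1}(b)-\varphi_m(b)$, the increase is at most $\varphi_{m+1}(b)-\varphi_m(b+a)$. This proves (9).

*Excess.* By (8) and (9), for $k<n$ and $t_k<t\le t_{k+1}$,

$$\mathbb E\big[\Lambda_k(t)+\chi(t-1)\big]\le\delta-\varphi_{n-k-1}(Z_k^r(t))\le\delta. \tag{10}$$

Lemma 2 gives $\mathbb EG_t\le\delta$ for $t\le t_n$. At the final time,

$$G_T=Y_n(T)\le\Lambda_n(T)\le\Lambda_{n-1}(t_n)+\chi(t_n-1),$$

so (10) also gives $\mathbb EG_T\le\delta$.

*Regret.* The optimal trajectory has a nonnegative accumulated gap, so $J_T-J_T^*\le Z_n(T)$. The last block is entirely economic. With $b=Z^r_{n-1}(t_n)$, this gives

$$Z_n(T)=Z_n(t_n)\le Z_{n-1}(t_n)+1\le b+\Lambda_{n-1}(t_n)+1 .$$

By (9) and $\varphi_1(b)\ge b+1-K$, the expectation is at most $\delta+K=R$. ∎

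**Corollary 1 (Explicit finite-time bound).** *For $0<\delta\le D$, put $\ell=\ln(2\sqrt n\,D/\delta)$. Then (5) holds with*

$$R=D\big(n+\sqrt{2n\ell}+\ell\big)+\delta=O\big(D\,(T/N+\ln(D/\delta))\big).$$

*Proof.* The chi-square inequality of [19, Lemma 1], applied to $2\Gamma_n$, states that $\mathbb P(\Gamma_n\ge n+\sqrt{2ns}+s)\le e^{-s}$ for $s>0$. Take $K=n+\sqrt{2n\ell}+\ell$. As $\ell>1/2$,

$$\varphi_n(0)=\int_K^\infty\mathbb P(\Gamma_n>y)\,dy\le\int_\ell^\infty e^{-s}\Big(1+\sqrt{\tfrac n{2s}}\Big)ds\le2\sqrt n\,e^{-\ell}=\delta .\qquad∎$$

**Corollary 2 (Asymptotic average cost guarantee).** *Let Assumptions 1 and 2 hold, and let $0<\delta\le D$. There is a controller such that, for every scenario and reference, $\mathbb EJ_T\le J_T^r+\delta$ for all $T$, and almost surely*

$$\limsup_{T\to\infty}\frac{J_T-J_T^r}T\le0,\qquad\limsup_{T\to\infty}\frac{J_T-J_T^*}T\le\frac DN .$$

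*Both limits also hold with $\mathbb EJ_T$ in place of $J_T$.*

*Proof.* Take $t_k=kN$ for all $k$. Group the blocks into consecutive epochs, with $j$ blocks in epoch $j\ge1$. Let $\delta_j=\delta/(j(j+1))$. Let $K_j=j+o(j)$ be the value of $K$ in Corollary 1 for $(n,\delta)=(j,\delta_j)$.

In epoch $j$, let $B_j(t)$ be the increase of the reference's accumulated gap since the epoch began, omitting the initial jump. Draw a fresh uniform variable and use $p(t)=\mathbb P(\Gamma_m>K_j-B_j(t+1))$. Here $m$ counts the unfinished blocks of the epoch, including the current one. Lemma 2 still applies.

Let $A_j(t)$ be $\chi(t-1)$ plus the terms of $\Lambda_k(t)$ coming from the steps and interior boundaries of epoch $j$. Put $Q_j(t)=A_j(t)+B_j(t)$. Write $A_j,B_j,Q_j$ for the values at the end of the epoch. The proof of (10), applied within the epoch, gives

$$\mathbb EA_j(t)\le\delta_j,\qquad\mathbb EQ_j\le\delta_j+B_j-(B_j-K_j)_+\le\delta_j+K_j .$$

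At a boundary $t_k$ between epochs, the term of $\Lambda$ is at most $\chi(t_k-1)$, and $a_k\le1$. Also, $J_t-J_t^*\le Z_k(t)+1$ by Lemma 1(a) and the nonnegativity of the optimal trajectory's gap. So if step $t-1$ lies in epoch $j$,

$$G_t\le\sum_{i<j}A_i+A_j(t),\qquad J_t-J_t^*\le j+\sum_{i<j}Q_i+Q_j(t). \tag{11}$$

The first inequality gives $\mathbb EG_t\le\sum_i\delta_i=\delta$.

Clearly $A_j(t)\le j$. The variable $Q_j(t)$ is a sum of at most $j$ terms in $[0,2]$ and of the terms $(1-\chi(s))r(s)$. A follow step $s$ requires $B_j(s+1)<K_j$, so the latter terms total at most $K_j$. Thus $0\le Q_j(t)\le2j+K_j$.

The variables $Q_j-\mathbb EQ_j=A_j-\mathbb EA_j$ are therefore independent, with variance $O(j^2)$. By Kolmogorov's strong law, their partial sums are $o(j^2)$ almost surely. Since $t\sim Nj^2/2$ and $\sum_{i\le j}K_i\sim j^2/2$, all the limits follow from (11). ∎

**Remark 2 (Different initial states).** If $x(0)\ne x^r(0)$, use the fallback instead of copying, and put $m_0=V_0(x^r(0),0)$. With $D=1$, Lemma 2 then holds with $\Lambda_k+1$, and all accumulated gaps are at least $-1$. The excess and regret bounds increase by $D$ and $2D$, respectively. The limits in Corollary 2 are unchanged.

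Call a system *convex* if, for every scenario and $t$, the admissible input sequences of length $t$ from $x_0$ form a convex set on which $J_t$ is convex.

**Proposition 1 (Deterministic implementation).** *For convex systems, the bounds of Theorem 1, Corollaries 1 and 2, and Theorem 3 below are attained by deterministic controllers, without expectations.*

*Proof.* Given the scenario, reference and forecasts, the inputs through time $t$ are determined by $(\chi(0),\dots,\chi(t))$. There are finitely many such patterns, and their probabilities are known at time $t$. With a single $\xi$ there are at most $t+2$.

Simulate all patterns and apply the mean input. Convexity makes the resulting sequence admissible. By Jensen's inequality, its cost is at most $\mathbb EJ_t$ for every $t$. ∎

## 5 Sharpness of the guarantee

Fix $T>N$ and $D$. Call $(\delta,R)$, with $\delta\ge0$, *attainable* if every convex system satisfying Assumptions 1 and 2 with constant $D$ has a controller that achieves (6) for all scenarios and references. Lower bounds for this class also apply to the full nonlinear class.

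**Theorem 2 (Lower bounds).** *Let $(\delta,R)$ be attainable.*

*(a) For all integers $n,L\ge1$ with $n(N+L)\le T$,*

$$\mathbb E\min\{D\Gamma_n+\delta,R\}\ge nD-\frac D2\sqrt{\frac{n(1+\ln L)}L}.$$

*(b) $R\ge D\lfloor T/(N+1)\rfloor$ and $R\ge\frac D6\min\{T-N,\ \log_2\frac D{2\delta}\}$.*

*In particular, for fixed $n\ge1$, a pair is attainable at $T=(n+1)N$ for arbitrarily large $N$ if and only if it satisfies (5).*

Part (b) matches the order in Corollary 1 when $0\le\ln(D/\delta)\le T-N$. It also shows that $\delta=0$ forces a regret of at least $D(T-N)/6$.

*Proof.* *A finite system.* Fix $M\ge2$ and put $D'=(1-1/M)D$. Choose $c_1,\dots,c_L\in(0,1]$ with $c_L=1$, and put $c_j=0$ for $j>L$. Let $\mathcal X=\mathcal U=\{0,\dots,M\}$, $x_0=0$ and $x(t+1)=u(t)$.

Divide time into periods with steps $j=1,\dots,L+N$. A scenario assigns a label $i\in\{1,\dots,M\}$ to each period. The stage cost is

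$$l=\begin{cases}D'c_j\mathbf 1\{u=0\},& j<L+N,\text{ and }j=1\text{ or }x=0,\\ D\,\mathbf 1\{u\ne x\},&1<j<L+N\text{ and }x\ne0,\\ D\,\mathbf 1\{x\notin\{0,i\}\},& j=L+N.\end{cases}$$

All costs lie in $[0,D]$, and copying the reference input merges the states in one step. Hence Assumption 2 holds. Playing the label throughout each period costs nothing, so $J_T^*=0$. The forecasts do not reveal the label during steps $1,\dots,L$.

*Random instances.* Independently in each of the first $n$ periods, draw a uniform label $i$ and an independent $\tau\in\{1,\dots,L\}$ with $\mathbb P(\tau>j\mid\tau\ge j)=1-c_j$. Backward induction gives

$$\mathbb E[c_j+\dots+c_\tau\mid\tau\ge j]=1. \tag{12}$$

The reference plays $0$ through step $\tau$ and then plays $i$. It pays $D'S$, where $S=c_1+\dots+c_\tau$ has mean one. In later periods it plays the label throughout.

Condition on the seed and on earlier periods. Let $\sigma\le L$ be the first step at which the controller would play some $v\ne0$ if the reference kept playing $0$. Put $\sigma=\infty$ if there is no such step. Neither $\sigma$ nor $v$ depends on $(\tau,i)$.

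If $\tau<\sigma$, the controller pays at least as much as the reference. If $\tau\ge\sigma$, it pays at least

$$D'(c_1+\dots+c_{\sigma-1})+D\,\mathbf 1\{v\ne i\},$$

because a wrong $v$ must be either changed or paid for in the last step. By (12), the conditional mean of this quantity equals that of $D'S$.

Every controller therefore pays at least $D'$ per period on average. If it achieves (6), then

$$nD'\le\mathbb E\min\{D'(S_1+\dots+S_n)+\delta,\ R\}, \tag{13}$$

where the $S_k$ are independent copies of $S$.

*A convex system.* Replace states and inputs by probability vectors on $\{0,\dots,M\}$, keeping $x(t+1)=u(t)$. Let the stage cost be the least expected value of $l$ over couplings of $x$ and $u$. This cost is convex and continuous, with values in $[0,D]$. Assumptions 1 and 2 hold, and again $J_T^*=0$.

Any controller for this system yields a randomized controller for the finite system with the same expected cost: draw each transition from an optimal coupling. Thus every attainable pair satisfies (13).

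*Part (a).* Take $c_j=1/(L-j+1)$, so that $\tau$ is uniform. Let $W=\sum_{j\le\tau}c_je_j$, with independent mean-one exponential variables $e_j$.

By Rényi's representation [20], $\sum_{j\le h}c_je_j$ is distributed as the $h$-th smallest of $L$ such variables. Hence $W$ is exponential with mean one. Moreover, $\mathbb E(S-W)=0$ and

$$\mathbb E(S-W)^2=\sum_{j=1}^Lc_j^2\,\mathbb P(\tau\ge j)=\frac1L\sum_{j=1}^L\frac1j\le\frac{1+\ln L}L .$$

We can therefore couple $\sum_kS_k$ and $\Gamma_n$ so that

$$\mathbb E\Big(\sum_kS_k-\Gamma_n\Big)_+\le\frac12\sqrt{\frac{n(1+\ln L)}L}.$$

Insert this in (13) and let $M\to\infty$. The final assertion of the theorem follows by taking $L=\lfloor N/n\rfloor$ and using Theorem 1 for sufficiency.

*Part (b).* The first bound follows from (13) with $L=1$ and $M\to\infty$.

For the second, take $M=2$, $n=1$, $L=T-N$, and $c_j=1/2$ for $j<L$. Then (13) implies $R\ge D'$ and $\delta\ge\mathbb E(D'S-R)_+$. Put $h=\lceil2R/D'\rceil\le3R/D'$. If $h<L$, then (12) gives

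$$\delta\ge D'\,\mathbb P(\tau>h)=2^{-h}D'.$$

So $h\ge\min\{L,\log_2(D'/\delta)\}$, which proves the bound. ∎

**Proposition 2 (Necessity of randomization).** *For every $N$ and $\epsilon>0$, there is a finite-state system with costs in $[0,D]$, satisfying Assumptions 1 and 2, with the following property. If a deterministic controller ensures $\limsup_TG_T/T\le0$ for all scenarios and references, then for some scenario and reference*

$$\liminf_{T\to\infty}\frac{J_T-J_T^*}T\ge(1-\epsilon)D .$$

*Proof.* Use the finite system above with $c_1=\dots=c_L=1$. In each period, $\sigma$ and $v$ are determined by the past, so we can build the instance recursively.

If $\sigma\le L$, choose $\tau=\sigma$ and $i\ne v$. The excess in that period is at least $D-D'=D/M$. If $\sigma=\infty$, choose $\tau=L$. The controller then pays at least $D'L$, and its excess is nonnegative.

The baseline guarantee forces periods of the first kind to have density zero. Hence the lower limit is at least $D'L/(L+N)$. Take $L$ and $M$ large. ∎

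## 6 Extension under imperfect forecasts

Suppose now that at time $t$ the controller measures $w(t)$, but has only arbitrary forecasts of later data. The forecasts do not depend on the seed.

**Assumption 3 (Forecast-free fallback).** The fallback uses no future stage data. For every $t$, the true data through $t$, followed by the forecasts held at $t$, extend to a scenario.

At time $t$, choose an end time in $\{t+1,\dots,t+N\}$, independently of the seed. Using the current forecasts, let $\hat V_t$ and $\hat V_t^+$ be the optimal costs to that end time from $t$ and from $t+1$. By Assumption 3, Lemma 1 applies to both functions.

Let $\varepsilon(0)=0$. For $t\ge1$, let $\varepsilon(t)\le2D$ be an upper bound on $\operatorname{osc}(\hat V_t-\hat V_{t-1}^+)$ that is known at time $t$. Lemma 1(a) shows that such a bound exists. Define

$$\mathcal E_T=\sum_{t<T}\varepsilon(t),\qquad r(t)=l(x^r(t),u^r(t),t)+\hat V_t^+(x^r(t+1))-\hat V_t(x^r(t))\ge0 .$$

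Use the two modes of Section 4.2, with $\hat V_t$ in the economic mode. Replace (4) by

$$p(-1)=\frac\delta{6D},\qquad q(t)=p(t-1)\Big(1-\frac{\varepsilon(t)}{4D}\Big),\qquad p(t)=\min\big\{1,\ q(t)e^{r(t)/(6D)}\big\}.$$

**Theorem 3 (Guarantee under arbitrary forecast errors).** *Let Assumptions 1–3 hold, and let $0<\delta\le D$. For every scenario, reference, forecast sequence and $T$,*

$$\mathbb EJ_T\le\min\Big\{J_T^r+\delta,\ \ J_T^*+5\mathcal E_T+6D\ln\frac{6D}\delta+2D\Big\}.$$

*Proof.* For any admissible trajectory from $x_0$, put

$$Y(t)=G_t+\hat V_t(x(t))-\hat V_t(x^r(t)),$$

$$Y^+(t)=G_{t+1}+\hat V_t^+(x(t+1))-\hat V_t^+(x^r(t+1)).$$

Then $Y(0)=0$, and

$$|Y(t)-Y^+(t-1)|\le\varepsilon(t),\qquad Y^+(t)\ge Y(t)-r(t). \tag{14}$$

The second relation is an equality at economic steps. With $\chi(-1)=0$, define

$$\Lambda(t)=\sum_{s=0}^t\big[2\chi(s)(1-\chi(s-1))+\chi(s-1)\varepsilon(s)-\chi(s)r(s)\big].$$

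*Pathwise bound.* We claim that $Y^+(t)+2\le\Lambda(t)$ if $\chi(t)=1$, and that $\max\{G_{t+1},Y(t+1)\}\le\Lambda(t)$ if $\chi(t)=0$. This holds for $t=-1$.

If $\chi(t)=1$, the claim follows from (14) and the claim at $t-1$, for either value of $\chi(t-1)$. If $\chi(t)=0$, let the current run of follow steps begin at $s$. For $s=0$, all quantities vanish. For $s>0$,

$$G_s+1\le Y^+(s-1)+2\le\Lambda(s-1)\le\Lambda(t),$$

and Lemma 1(b) proves the claim. By Lemma 1(a), $G_{t+1}\le\Lambda(t)$ in both modes.

*Excess.* The probability of entering the economic mode at $s\ge1$ is $(p(s)-p(s-1))_+\le p(s)-q(s)$. At $s=0$ it is $p(0)-q(0)+\delta/6$. Therefore

$$\mathbb EG_T\le\frac\delta3+\sum_{s<T}\big[2(p(s)-q(s))+p(s-1)\varepsilon(s)-p(s)r(s)\big]. \tag{15}$$

Put $g(s)=\ln(p(s)/q(s))\in[0,r(s)/6]$. Then

$$p(s)-q(s)\le p(s)g(s)\le\tfrac16p(s)r(s),\qquad p(s-1)\varepsilon(s)=4(p(s-1)-q(s)).$$

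Each summand in (15) is thus at most $4(p(s-1)-p(s))$. Telescoping gives $\mathbb EG_T\le\delta/3+4\delta/6=\delta$.

*Regret.* Apply (14) and Lemma 1(a) to the optimal trajectory. This gives

$$J_T^r-J_T^*\le\sum_{s<T}r(s)+\mathcal E_T+1 .$$

Add (15), and note that $r(s)=6g(s)$ whenever $p(s)<1$. We obtain

$$\mathbb EJ_T-J_T^*\le2+2\mathcal E_T+\sum_{s<T}\big[2p(s)g(s)+(1-p(s))r(s)\big]\le2+2\mathcal E_T+6\sum_{s<T}g(s).$$

Finally, since $\varepsilon(s)\le2$,

$$\sum_{s<T}g(s)=\ln\frac{p(T-1)}{p(-1)}-\sum_{s<T}\ln\Big(1-\frac{\varepsilon(s)}4\Big)\le\ln\frac6\delta+\frac{\mathcal E_T}2 .\qquad∎$$

**Remark 3 (Size of the error term).** Plan to the end of the current block, and hold the forecasts fixed within it. Suppose only the stage costs are uncertain, and let $\rho(t)$ be the sup-norm error of the forecast for step $t$. Then $|\hat V_t-\hat V^+_{t-1}|\le\rho(t)$ inside a block, while $\varepsilon(t)=D$ suffices at a block start. We may thus take $\mathcal E_T\le DT/N+2\sum_{t<T}\rho(t)$.

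## 7 Application of EMPC to optimal MG dispatch

We use the MG model of [1]. The usable stored energy $e(t)\in[0,E_B]$ obeys $e(t+1)=e(t)+\Delta t\,u_1(t)$, with $|u_1|\le\mathrm{BESS}_{\max}$. The grid import is $u_2=u_1-c$, where $c$ is generation minus load. As in [1], the grid limits $\hat a\le u_2\le\hat b$ are assumed never to restrict the battery. The bill is

$$\sum_{t<T}R_{\rm EC}(t)\Delta t\Big(u_2(t)+\frac{1-\eta}2|u_1(t)|\Big)+R_{\rm NC}\max_{t<T}u_2(t)_++R_{\rm OP}\max_{t<T,\ t\text{ on-peak}}u_2(t)_+ ,$$

where $\eta\le1$ and $R_{\rm NC},R_{\rm OP}\ge0$. Following [1, 3], add the two running peaks to the state, starting from zero, and charge their increments. Then $J_T$ is the bill. Every net-load sequence compatible with the grid assumption, together with any prices $R_{\rm EC}(t)\in[0,\bar R]$, is a scenario.

**Proposition 3 (Satisfaction of the assumptions).** *With forecasts in the same ranges, this system is convex and satisfies Assumptions 1–3 with*

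$$D=\bar RE_B+(R_{\rm NC}+R_{\rm OP})\hat b .$$

*Hence the bounds of Theorems 1 and 3 hold for the bill of a deterministic controller.*

*Proof.* The constraints are linear, the bill is convex, and $u_1=0$ is always admissible.

As fallback, copy the reference dispatch $v_1$, clipped so that $e(t+1)\in[0,E_B]$. This uses no forecasts. It gives $|u_1|\le|v_1|$, so the power limits hold and the losses are no larger.

Clipping at $0$ raises the stored energy without taking it above that of the reference. Clipping at $E_B$ is symmetric. Each step therefore reduces $|e-e^r|$ by exactly $\Delta t\,|u_1-v_1|$, and these amounts total at most $E_B$. The excess energy charge is thus at most $\bar RE_B$.

Each running peak of the controller rises by at most $\hat b$, and those of the reference never fall. This proves Assumption 2. Proposition 1 gives the last assertion. ∎

In comparison, the MG bounds of [1] need exact forecasts and prices that are periodic or of bounded variation. They also contain the term $2\hat b(R_{\rm NC}+R_{\rm OP})/(1-\lambda)$, where $\lambda\in(0,1)$ is a design weight. The next result shows that the terminal conditions of [1] cannot cover arbitrary prices.

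**Proposition 4 (Nonexistence of causal terminal ingredients).** *Let $N\ge2$. Consider the lossless battery $x(t+1)=x(t)+u(t)$, with $x\in[0,1]$, $|u|\le1$ and $l=\pi(t)u$. Let the prices $\pi(t)$ be independent and uniform on $\{0,1,2\}$, and take the reference $x^r(t+1)=\mathbf 1\{\pi(t+1)>\pi(t)\}$.*

*Suppose the nonempty region $\mathcal X_f(t+N)$ and the cost $V_f(\cdot,t+N)$ depend only on the prices known at time $t$. Then, almost surely, the terminal conditions in Remark 1 fail.*

*Proof.* Choose $z(N)\in\mathcal X_f(N)$. By a fixed selection rule, continue with successors in $\mathcal X_f(t+1)$ satisfying (2). If none exists, continue with $z=0$. Then $z(t+1)\in[0,1]$ depends only on $\pi(0),\dots,\pi(t)$.

By summation by parts and the strong law for bounded martingale differences, the cost of $z$ up to time $T$ is almost surely

$$\sum_t(\pi(t)-\pi(t+1))z(t+1)+O(1)=\sum_t(\pi(t)-1)z(t+1)+o(T)\ge-\frac T3+o(T).$$

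The reference costs $-\sum_t(\pi(t+1)-\pi(t))_++O(1)=-4T/9+o(T)$. If (2) held at every step, summing it would give $V_f(z(T),T)\le-T/9+o(T)$. So $V_f$ would not be bounded below. ∎

## 8 Conclusions and future work

Given a uniform fallback with excess $D$ and a common initial state, EMPC can keep its expected excess over an online reference below any $\delta>0$ while also competing with the clairvoyant optimum. Condition (5) describes the trade-off, and it is exact over the class as $N\to\infty$ with $T=(n+1)N$. For convex systems the guarantees are deterministic.

The lower bounds concern the whole class of systems, not the MG model in particular. With demand charges, $D$ is large, and the regret bound may be uninformative for a day-ahead horizon. No simulations are reported here. Natural next steps are to determine the trade-off for a fixed MG and to treat disturbances that are observed only after the input is applied.
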